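# LOW-RANK PATE: PRIVATE GENERATION BEYOND THE QUADRATIC BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hot PATE generates text by privately aggregating the next-token distributions of $n$ teachers. It preserves diversity, but when the teachers keep disagreeing its privacy budget lasts for only about $n^2$ tokens. We show that this barrier disappears when the matrix of teacher outputs has low rank. Our aggregators run in polynomial time, query only the $n$ teachers, and are differentially private on every input. For any ensemble of rank $d$, they preserve diversity with support threshold $\tilde O(d^2)$, and the number of adaptively generated tokens enters only through logarithms. If the ensemble is close to an incoherent $d$-dimensional subspace, with total residual $K$ per teacher, then $\tilde O(d+\sqrt K)$ teachers suffice, which is optimal up to logarithmic factors. An ensemble can therefore emit $\exp(n^{\Omega(1)})$ private tokens even when its teachers disagree substantially on every one. The method draws a secret random weighting of the teachers and reuses it across tokens.

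## 1 INTRODUCTION

In the PATE framework (Papernot et al., 2017; 2018), sensitive data is split among $n$ teachers whose outputs are combined under differential privacy (DP). Hot PATE (Cohen et al., 2023) extends the framework to generation. It defines what it means to preserve the diversity of the teachers' distributions, and meets that definition through coordinated sampling.

The remaining limit is the amount of text. Privacy loss accumulates over tokens, so a fixed budget buys about $n^2$ of them. Fingerprinting codes show that this is unavoidable for worst-case teachers (Ullman, 2013; Bun et al., 2014).

There are two standard ways around the limit. The first is to pay little on rounds where the teachers agree with one another or with a public model. Open-ended generation need not offer many such rounds. The second is to maintain a model over all possible teachers, as in private multiplicative weights (Hardt & Rothblum, 2010). For prompted teachers, that takes time exponential in the prompt length. This leaves the following question.

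*Can an efficient aggregator that sees only its own teachers generate far more than $n^2$ private tokens while those teachers keep disagreeing?*

It can, provided that the teachers disagree in a limited number of ways. Consider the matrix with one row per teacher and one column per (context, token) pair. If it has low rank, then most teachers can be imitated by a linear combination of the others with small coefficients. Slightly randomizing the weights of the others hides such a teacher on all tokens at once.

### The low-rank PATE framework

1. Give each teacher a secret Gaussian weight close to $1$.
2. Generate tokens from the weighted ensemble, reusing the weights.
3. Silently remove teachers that the others can no longer imitate, and adjust the remaining weights to fit the answers already given. After many removals, draw new weights.

Step 3 is the main difficulty. Columns appear adaptively, and a teacher may become identifiable after it has influenced many answers. Dropping it would then cause a visible jump in the outputs, and could make further teachers identifiable.

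**Overview** Section 2 gives the setting. Section 3 defines *redundancy*, a linear analogue of the number of teachers that support an output. Section 4 presents the main tool, a private online mechanism for weighted sums (Theorem 1). With redundancy threshold $R$, it runs until about $R^2$ teachers cease to be redundant. The quadratic law thus applies to exceptional teachers in place of tokens.

Section 5 derives two diversity-preserving aggregators. Theorem 2 covers every ensemble of rank $d$. Theorem 3 covers approximately low-rank, incoherent ensembles with $\tilde O(d+\sqrt K)$ teachers. The tool also applies to logits and to general statistical queries. Section 6 shows that Theorem 3 is optimal up to logarithms, and that the threshold in Theorem 2 must be at least $d$. Proofs are in Appendix A.

**Related work** Data-dependent analyses save privacy budget when teachers agree or a public model suffices (Papernot et al., 2018; Cohen & Lyu, 2023; Amin et al., 2024; Flemings et al., 2024). Mirzadehsarcheshmeh & Khandani (2026) calibrate per-token noise to disagreement under PAC privacy, a different guarantee. In these analyses the cost keeps growing while disagreement persists. Online factorization methods (Nikolov et al., 2026) and work on adaptive workloads (Nikolov & Tang, 2026) use the query matrix over the whole data universe. We see only the $n$ sensitive rows, so the low-rank structure is itself secret.

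Our closest technical source is covariance-aware mean estimation (Brown et al., 2021; 2023; Duchi et al., 2023). Noise shaped by the data's own covariance is used there, and earlier by Blocki et al. (2012). Our cores are a ridge version of the largest good subsets of Brown et al. (2023). These estimators need all columns before they answer, and rerunning them for each token brings back the quadratic law. Our contribution is to handle adaptive columns and mid-stream removals. We also borrow volume arguments for outlier removal (Dunagan & Vempala, 2004), accounting that charges only for tests that fire (Gupta et al., 2010; Cohen & Lyu, 2023), and precision sampling (Andoni et al., 2011).

Golowich et al. (2025) find that the prompt-by-continuation logit matrices of language models are approximately low rank, and that one prompt can be imitated by a linear combination of others. This motivates our hypotheses but does not verify them.

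## 2 SEQUENTIAL AGGREGATION

In each of $T$ rounds, an analyst picks a context based on earlier outputs, for example the text generated so far. Teacher $i\in[n]$ returns a distribution $p^{(i)}$ on a finite vocabulary $V$, and the aggregator outputs an element of $V\cup\{\perp\}$. Write $p_j=(p^{(i)}_j)_{i\in[n]}\in\mathbb R^n$, and let $\bar p_j$ be its mean.

The aggregator is $(\varepsilon,\delta)$-DP if, for every analyst, the whole output sequence is $(\varepsilon,\delta)$-DP under replacement of one teacher.

**Definition 1** (Cohen et al., 2023). Let $c_{j,q}=|\{i:p^{(i)}_j\ge q\}|$. A distribution $P$ on $V\cup\{\perp\}$ is *$(\tau,\beta,\gamma)$-diversity-preserving* if, for all $j\in V$ and $q\in[0,1]$,
$$c_{j,q}\ge\tau\ \Longrightarrow\ P_j\ge\beta\,q\,c_{j,q}/n,\qquad\text{and}\qquad P_j\le\gamma\,\bar p_j .$$

An aggregator has this property *up to $\delta$* if, for every analyst, its whole output sequence is within total variation $\delta$ of an ideal process that satisfies Definition 1 in every round, conditionally on the past.

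Throughout, $\varepsilon,\delta\in(0,1]$, and $\zeta\in(0,1/10]$ is an accuracy parameter. The notation $\tilde O$ hides dependence on $\zeta,\gamma$ and powers of $\log(2nT|V|/\delta)$. Running times count operations on real numbers.

## 3 REDUNDANT ENSEMBLES

A *column* $a\in\mathbb R^n$ holds one number $a(i)$ per teacher. Given a list of columns, let $x_i$ be the row of teacher $i$. For $S\subseteq[n]$ and any $i\in[n]$, define
$$M_S=I+\sum_{l\in S}x_lx_l^\top,\qquad h_i(S)=x_i^\top M_S^{-1}x_i .$$
The number $h_i(S)$ is the ridge leverage of teacher $i$. By the standard ridge regression identity,
$$h_i(S)=\min_{\alpha\in\mathbb R^S}\ \|\alpha\|^2+\Big\|x_i-\sum_{l\in S}\alpha_lx_l\Big\|^2. \tag{1}$$

**Definition 2.** A set $S$ is *$R$-redundant* if $h_i(S)\le1/R$ for all $i\in S$.

For example, $R$ identical teachers are $R$-redundant. A redundant set need not contain two similar teachers, but redundancy still behaves like a count.

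**Lemma 1** (cores).

1. *Leverage does not decrease when a column is added or a teacher is removed. Every $S$ has a unique largest $R$-redundant subset, its $R$-core, which is computable in polynomial time.*
2. *If $S$ is $R$-redundant and $S'$ is obtained by removing $m<R$ teachers, then $h_i(S')\le1/(R-m)$ for all $i\in S$.*
3. *Fix an integer $R$. For $i\in S$, let $\kappa_i(S)$ be the largest $m\in\{1,\dots,R\}$ such that $i$ is in the $m$-core of $S$. For $l\ne i$, we have $\kappa_i(S)-1\le\kappa_i(S\setminus\{l\})\le\kappa_i(S)$.*

**Lemma 2** (low rank implies redundancy).

1. *At most $R\ln\det M_{[n]}$ teachers lie outside the $R$-core of $[n]$. If the columns have rank at most $d$ and total squared norm at most $B$, then $\ln\det M_{[n]}\le d\ln(1+B)$.*
2. *For every orthogonal projection $\Pi$ on $\mathbb R^n$,*
$$h_i([n])\le\Pi_{ii}+\sum_{\text{columns }a}\big((I-\Pi)a\big)_i^2 .$$

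## 4 PRIVATE WEIGHTED SUMS

Suppose that columns arrive in adaptively chosen *blocks*, with at most $N$ columns in total. The entry $a(i)$ may be any function of teacher $i$'s data and the public history. No bound on the entries is assumed. For a sufficiently large absolute constant $C$, put
$$\Lambda=2\ln\frac{20nN}{\delta},\qquad Q=\frac{C\Lambda^3}{\zeta^3\varepsilon^2}.$$
Given an integer $R\ge Q$, set
$$k=\frac{\zeta R}{100},\qquad \sigma=\frac{\zeta}{6\sqrt\Lambda},\qquad \rho=\frac{4\Lambda}{R},\qquad E=\Big\lfloor\frac{4\min\{R^2/Q,\,n\}}{k}\Big\rfloor+1 .$$

The *model of $S$* draws independent weights $w_i\sim\mathcal N(1,\sigma^2)$ for $i\in S$. It answers each column $a$ by $\sum_{i\in S}w_ia(i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Its answer vector has law $\mathcal N(m_S,\sigma^2M_S)$, where $m_S=\sum_{i\in S}x_i$.

---

**Algorithm 1:** WeightedSums

The active set $S$ starts with all teachers. The run is divided into epochs. Each epoch begins with an empty record of answers and a fresh secret threshold $k/2+\mathrm{Lap}(8/\varepsilon)$.

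On receiving a block:

1. For $i=1,\dots,n$:
   - **Test.** If $i\in S$, compute $\kappa_i(S)$ on all columns received so far, including this block. Remove $i$ with probability $1/(1+e^{\rho(\kappa_i(S)-3R/4)})$.
   - **Monitor.** Whether or not $i$ was active, add fresh $\mathrm{Lap}(16/\varepsilon)$ noise to the number of removals in this epoch. If the result reaches the threshold, the epoch ends. In that case halt if it was epoch $E$, and otherwise begin a new epoch and restart step 1.
2. **Answer.** Draw $w$ from its posterior in the model of $S$, given this epoch's recorded answers. Answer each column of the block by $\sum_{i\in S}w_ia(i)+\mathcal N(0,\sigma^2)$, and record the answers.

---

Only the answers and the fact of halting are released.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP on all inputs. With probability at least $1-\delta/10$, the following holds for as long as at most $R^2/Q$ teachers lie outside the $R$-core of $[n]$, taken over all columns received so far. Each block is answered, $S$ contains the $R$-core, all weights lie in $[1-\zeta,1+\zeta]$, and each answer is within $\zeta$ of $\sum_{i\in S}w_ia(i)$.*

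**Remark 1** (implementation). Let $A$ hold this epoch's answered columns, restricted to $S$, and let $z$ hold their answers. The posterior is Gaussian with mean $(I+AA^\top)^{-1}(\mathbf 1+Az)$ and covariance $\sigma^2(I+AA^\top)^{-1}$. Leverages also depend only on an $n\times n$ Gram matrix. The time per block is therefore polynomial in $n$, $R$ and the block size. While $S$ and the epoch are unchanged, redrawing $w$ gives the same output law as keeping it.

The proof of privacy compares a run with a given teacher to a run without it. In the second run we follow the missing teacher $\star$ as a *ghost*. At its turn, the ghost is tested using $\kappa_\star(S\cup\{\star\})$, with no effect on the run. Let $S^+$ be $S$ together with the ghost, if there is one and it has survived.

Call an event *rare* if it has probability at most $2e^{-\Lambda}$. The analysis of a run excludes at most $14n^2N$ rare events, of total probability below $\delta/10$. The next two lemmas hold with or without a ghost.

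**Lemma 3** (filtering). *Outside rare events:*

1. *$S$ always contains the $R$-core of the teachers present.*
2. *Every epoch has at most $k$ removals from $S$, and every completed epoch has at least $k/4$.*
3. *Whenever a block is answered, $S^+$ is $(R/2-k)$-redundant.*

A tilde denotes restriction to the columns answered in the current epoch. With $z$ the vector of their answers, define
$$\Delta_i(S)=\tilde x_i^\top\tilde M_S^{-1}(z-\tilde m_S).$$
For $i\in S$, the posterior mean of $w_i$ is $1+\Delta_i(S)$. After a removal, the survivors must account for answers that were produced with another teacher's help. The next lemma shows that this barely moves their weights.

**Lemma 4** (weight stability). *Outside rare events, at all times and for all $i\in S^+$, we have $\tilde h_i(S)\le3/R$ and $|\Delta_i(S)|\le\zeta/2$.*

## 5 DIVERSITY-PRESERVING AGGREGATION METHODS

Both aggregators access the teachers only through Algorithm 1, so they are $(\varepsilon,\delta)$-DP on every ensemble. The structural hypotheses are needed only for utility. If Algorithm 1 halts, they output $\perp$ from then on.

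### 5.1 LOW-RANK ENSEMBLES

An ensemble has *rank at most $d$* if the vectors $p_j$, over all tokens and contexts, span at most $d$ dimensions. For example, each teacher may mix $d$ unknown next-token predictors in its own fixed proportions.

Let $\theta=\delta/(4T|V|)$. In each round we submit the block $(p_j/(n\theta))_{j\in V}$ and receive answers $z_j$. We output $j$ with probability
$$P_j=\frac{\theta\max\{z_j-1,0\}}{1+\zeta}$$
and $\perp$ with the remaining probability. If the $P_j$ sum to more than $1$, we output $\perp$.

**Theorem 2.** *Let $\Gamma=d\ln(1+T/\theta^2)$ and $R=\lceil Q\Gamma\rceil$. On every ensemble of rank at most $d$, this aggregator is $(\tau,1-3\zeta,1)$-diversity-preserving up to $\delta$, with*
$$\tau=O\!\left(\frac{d^2\log^5(2nT|V|/\delta)}{\zeta^4\varepsilon^2}\right).$$

The threshold depends on $n$ only through logarithms, so the theorem covers heterogeneous ensembles as well as homogeneous ones. Take constant $\varepsilon$ and $\zeta$, with $|V|$ and $1/\delta$ polynomial in $n$. For $d\le n^{0.49}$, the theorem then allows $\tau=o(n)$ and $T=\exp(n^{\Omega(1)})$.

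### 5.2 APPROXIMATELY LOW-RANK ENSEMBLES

We now allow a full-rank residual, including tokens known to a single teacher. Fix $\tau\le n$. A token with $\bar p_j>0$ is *broad* if no teacher holds more than a $1/\tau$ share of it, that is, $\max_ip^{(i)}_j\le n\bar p_j/\tau$. Otherwise it is *narrow*. For an orthogonal projection $\Pi$, the *residual* of teacher $i$ in a round is
$$\mathrm{res}_i=\sum_{j\text{ broad}}\frac{((I-\Pi)p_j)_i^2}{\bar p_j}+\frac n\tau\sum_{j\text{ narrow}}\big(p_j^{(i)}+n\Pi_{ii}\,\bar p_j\big).$$
The first sum is a $\chi^2$ error of the low-rank approximation. The second charges for narrow tokens.

**Definition 3.** An ensemble is *$(d,K)$-structured* if there is a projection $\Pi$ such that every teacher has $\Pi_{ii}\le d/n$ and total residual at most $K$, on every sequence of $T$ contexts that the analyst may ask.

The first condition is the usual incoherence assumption, with $d$ equal to the rank of $\Pi$ times its coherence.

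Releasing all probabilities precisely would overcharge the residual. Instead we scale tokens by the shared exponential variables of Hot PATE, and measure only precisely enough to find a winner. The teachers are summed before the winner is chosen, which keeps the linear structure that individual votes would lose.

Let $b=(1+\zeta)/(1-\zeta)$ and $\gamma\ge1$. The *levels* are the numbers $(\gamma/b)(1+\zeta)^{-l}$ for $l=0,1,\dots$, down to the first that is at most $\theta$. Let $J=\tilde O(1)$ be their number.

---

**Algorithm 2:** LinearRace

Run one copy of Algorithm 1 with $N=TJ|V|$ and $R=\lceil Q\rceil$. In each round:

1. Draw public independent $u_j\sim\mathrm{Exp}(1)$ for $j\in V$.
2. For each level $s$ in increasing order, submit the block
$$a_{j,s}(i)=\min\Big\{\frac{s\,p_j^{(i)}}{n\,u_j},\ \frac2\tau\Big\},\qquad j\in V.$$
If some token's answer is at least $1$, output the first such token and end the round.
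3. If no level produced a token, output $\perp$.

---

**Theorem 3.** *Suppose that the ensemble is $(d,K)$-structured and*
$$n\ge2Rd,\qquad n^2\ge128\gamma RK/\zeta,\qquad \tau\ge16JR\ln(4n/\delta).$$
*Then Algorithm 2 is $(\tau,\beta,\gamma)$-diversity-preserving up to $\delta$, with $\beta=(1-6\zeta)(1-e^{-\gamma})$. In the ideal process, every broad token has probability at least $\beta\bar p_j$.*

Thus $n=\tilde O(d/\varepsilon^2+\sqrt K/\varepsilon)$ teachers suffice, for any threshold $\tau$ above $\tilde O(1/\varepsilon^2)$. The algorithm does not know $\Pi$, $d$ or $K$.

**Remark 2** (number of tokens). With $\Pi=0$, every ensemble has $\mathrm{res}_i\le n/\tau$. So Algorithm 2 always supports $\tilde\Omega(\varepsilon^2n\tau)$ tokens, which is the quadratic rate when $\tau=\Theta(n)$. If the per-round residual decays as $d^{-c}$ with the dimension, it supports $\tilde\Omega(n^{2+c})$ tokens at constant $\varepsilon$. If the residual vanishes for some $d\le n^{0.99}$ and $\tau=n^{\Omega(1)}$, it supports $\exp(n^{\Omega(1)})$ tokens.

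### 5.3 LOGITS AND STATISTICAL QUERIES

Theorem 1 does not require the columns to be probabilities. Submitting $v/n$ for each real column $v$ and applying Lemma 2 gives the following. Here $\tilde O$ hides logarithms of $n$, $N$, $1/\delta$ and the largest absolute entry.

**Corollary 1.** *There are polynomial-time $(\varepsilon,\delta)$-DP mechanisms that, with probability $1-\delta$, answer each of $N$ adaptive columns $v$ to within $\zeta$ of $\frac1n\sum_{i\in S}w_iv(i)$, with $w_i\in[1-\zeta,1+\zeta]$ common to each block, in both of these cases:*

1. *The columns have rank at most $d$. Then $S$ omits $\tilde O(d^2/\varepsilon^2)$ teachers.*
2. *For all $i$, $\Pi_{ii}\le d/n$ and $\sum_v((I-\Pi)v)_i^2\le K$, where $n\ge2\lceil Q\rceil d$ and $n^2\ge2\lceil Q\rceil K$. Then $S=[n]$.*

For logits, the softmax of the answers is within a factor $e^{\pm2\zeta}$ of a weighted product of the teachers on every token. For entries in $[0,1]$, the corollary answers exponentially many adaptive statistical queries over an arbitrary universe, while evaluating them only on the dataset.

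## 6 LOWER BOUNDS

Fix $4\le\tau\le n$, $\beta\in(0,1]$ and $\gamma\ge1$, and let $q_0=\beta\tau/(4\gamma n)$. Let $\mathcal F_\tau$ be the following family of ensembles on $V=\{0,1\}$. In each context, each of the first $\tau$ teachers gives token $1$ probability $1/2$ or $q_0$. The other teachers always give it $q_0$. The next theorem adapts the argument of Bun et al. (2014).

**Theorem 4.** *There is $T=O(n\tau\log^2n/\beta)$ such that no $(1,1/(4n))$-DP aggregator for $T$ rounds is $(\tau,\beta,\gamma)$-diversity-preserving up to $1/10$ on all of $\mathcal F_\tau$.*

Ensembles in $\mathcal F_\tau$ have rank at most $\tau+1$. For long generations and $5\le d\le n$, the threshold in Theorem 2 must therefore be at least $d$.

Now fix constants $\beta,\gamma$ and consider $\mathcal F_n$. At any threshold up to $\beta n/(2\gamma)$, all of its tokens are broad, and lowering the threshold only strengthens Definition 1. These ensembles are $(n,0)$-structured with $\Pi=I$. They are also $(0,O(n^2\log^2n))$-structured with $\Pi=0$. So at constant $\varepsilon$, both terms of $\tilde O(d+\sqrt K)$ in Theorem 3 are necessary up to logarithms.

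## CONCLUSION

An ensemble does not need to agree in order to generate privately at length. It suffices that its teachers can imitate one another linearly, and an efficient black-box aggregator can exploit this with a worst-case privacy guarantee. For incoherent ensembles, we determined the number of teachers up to logarithms. For arbitrary ensembles of rank $d$, a gap between $d$ and $d^2$ remains. Our results are theoretical, and the constants and logarithmic factors are not optimized.

## A PROOFS

### A.1 REDUNDANCY

*Proof of Lemma 1.* Monotonicity follows from (1). Hence a union of $R$-redundant sets is $R$-redundant. Repeatedly deleting a teacher with leverage above $1/R$ never deletes a member of the core, so this procedure ends at the core.

For part 2, $h_l(S)\le1/R$ is equivalent to $x_lx_l^\top\preceq M_S/R$. Therefore $M_{S'}\succeq(1-m/R)M_S$, and
$$h_i(S')\le \frac{h_i(S)}{1-m/R}\le\frac1{R-m}.$$

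For part 3, every set is $1$-redundant by (1), so $\kappa_i$ is well defined. The upper bound is immediate. By part 2, deleting $l$ from an $m$-core with $m\ge2$ leaves an $(m-1)$-redundant set, which gives the lower bound. □

*Proof of Lemma 2.* For $l\in S$, we have $\det M_{S\setminus\{l\}}=(1-h_l(S))\det M_S$. Each deletion in the procedure above therefore lowers $\ln\det M_S$ by more than $1/R$, and this quantity is never negative. Under the rank assumption, at most $d$ eigenvalues of $M_{[n]}$ differ from $1$, and each is at most $1+B$.

For part 2, take $\alpha=\Pi e_i$ in (1), and note that $\|\alpha\|^2=\Pi_{ii}$. □

### A.2 ACCURACY OF WEIGHTED SUMS

Since $E\le2n$, step 1 is started at most $N+E\le3nN$ times. We exclude at most $3n^2N$ rare events for tests and $5n^2N$ for monitor noise. We also exclude $2n^2$ in Lemma 4, $nN+N$ for answers, and two in Section A.3. This gives the count stated in Section 4.

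*Proof of Lemma 3.* A test with $\kappa_i=R$ removes the teacher with probability at most $e^{-\Lambda}$. A test with $\kappa_i\le R/2$ keeps it with probability at most $e^{-\Lambda}$. Exclude these outcomes. Also exclude any Laplace variable whose absolute value exceeds $\Lambda$ times its scale.

The $R$-core shrinks as columns arrive. While it lies in $S$, its members have $\kappa_i(S)=R$ and are kept. This proves part 1.

The monitor's error is at most $24\Lambda/\varepsilon\le k/4$. So an epoch ends only at a count of at least $k/4$, and continues only at a count of at most $3k/4$. The count rises by at most one between checks, which proves part 2.

An answer follows a complete pass within one epoch. Each $i\in S^+$ had core number above $R/2$ at its test in that pass, and at most $k$ removals from $S$ followed. Lemma 1(3) gives $\kappa_i(S^+)\ge R/2-k$ for all $i\in S^+$. This proves part 3. □

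*Proof of Lemma 4.* Stop the process if a conclusion of Lemma 3 fails, and put $\eta=3/R$.

Before an epoch's first answer, $\tilde h_i=\Delta_i=0$. Afterwards, $S$ is obtained by deleting at most $k+1$ teachers from the set $S^+$ of the latest answer. Lemmas 1 and 3 give
$$\tilde h_i(S)\le\frac1{R/2-2k-1}\le\eta .$$
Within an epoch, $\Delta_i$ changes in two ways.

*A column is answered.* Step 2 draws the block's answers from their conditional law in the model of $S$, so we may reveal them one at a time. Include the new column, with index $t$, and write $\tilde M_S=LL^\top$ with $L$ lower triangular. Set
$$g=L^{-1}\tilde x_i,\qquad \xi=L^{-1}(z-\tilde m_S)/\sigma .$$
Then $\Delta_i=\sigma\langle g,\xi\rangle$ and $\tilde h_i=\|g\|^2$. By triangularity, the new column adds $\sigma g_t\xi_t$ to $\Delta_i$ and $g_t^2$ to $\tilde h_i$. The coefficient $g_t$ is determined before the answer, and $\xi_t$ is conditionally standard normal.

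Removals never decrease $\tilde h_i$, so the values $g_t^2$ sum to at most $\eta$ over the epoch while $i\in S^+$. These increments of $\Delta_i$ thus form a martingale with conditionally Gaussian steps and total variance at most $\sigma^2\eta$. Its absolute value ever exceeds $\zeta/4$ with probability at most $2\exp(-\zeta^2/(32\sigma^2\eta))\le2e^{-\Lambda}$. Exclude this event for each teacher and epoch.

*A teacher $l$ leaves $S$.* The vector $z-\tilde m_S$ increases by $\tilde x_l$, and the Sherman–Morrison formula gives
$$\Delta_i(S\setminus\{l\})-\Delta_i(S)=\tilde x_i^\top\tilde M_S^{-1}\tilde x_l\cdot\frac{1+\Delta_l(S)}{1-\tilde h_l(S)} .$$
The first factor has absolute value at most $\eta$ by Cauchy–Schwarz. As long as $|\Delta_l|\le\zeta/2$, the change is at most $2\eta$. These changes total at most $2\eta k<\zeta/4$ in an epoch. Induction over time gives $|\Delta_i|\le\zeta/2$. □

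*Proof of Theorem 1, accuracy.* By Lemma 3(1), at most $\min\{R^2/Q,n\}$ teachers have been removed. By Lemma 3(2), fewer than $E$ epochs have ended, so the algorithm has not halted.

Each posterior weight is Gaussian with variance at most $\sigma^2$. By Lemma 4, its mean is within $\zeta/2$ of $1$. A deviation from the mean above $\zeta/2$ is rare, and so is an answer noise above $\zeta$. □

### A.3 PRIVACY OF WEIGHTED SUMS

*Proof of Theorem 1, privacy.* Fix a teacher $\star$ and an analyst, whom we may take to be deterministic. In world 1, $\star$ is present. In world 0, it is a ghost. We show that the worlds are $(\varepsilon/2,\delta/10)$-indistinguishable in both directions. A replacement consists of two such steps, and $(1+e^{1/2})\delta/10\le\delta$.

We analyze an extended transcript consisting of all test outcomes, all monitor decisions and all answers. It includes the tests of $\star$, but not the weights. A prefix determines the columns, the epoch, and the sets $S^+$ and $S^-=S^+\setminus\{\star\}$. The active set is $S^+$ in world 1 and $S^-$ in world 0.

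Fix either world as the true one. The likelihood ratio of the transcript is a product of four kinds of factors. Write $\ell$ for the log-likelihood ratio of a single test or answer, and put $\lambda=8\Lambda/\varepsilon$. Our choice of $Q$ ensures that $\lambda\rho\le1$ and $\lambda\eta\le1/2$.

*Tests of $\star$.* These use $\kappa_\star(S^+)$ in both worlds, so they contribute a factor of $1$.

*Monitor decisions.* The monitor's noise is independent across epochs and is used nowhere else. For a fixed transcript, the counts in the two worlds agree except in the epoch where $\star$ is removed, and there they differ by at most $1$. Within an epoch the monitor is AboveThreshold, which is $\varepsilon/4$-DP at our noise scales (Dwork & Roth, 2014, Theorem 3.23). The total factor is at most $e^{\varepsilon/4}$.

*Tests of other teachers.* Let $f$ be the removal probability in the true world. By Lemma 1(3), the log-odds in the two worlds differ by at most $\rho$. Hence $|\ell|\le\rho$ on removal and $|\ell|\le\min\{\rho,2\rho f\}$ otherwise. It follows that $\mathbb E\ell^2\le5\rho^2f$.

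Use $e^y\le1+y+y^2$ for $|y|\le1$. Since $\mathbb Ee^{-\ell}=1$, we get $\mathbb E\ell\le\mathbb E\ell^2$, and then
$$\mathbb Ee^{\lambda\ell}\le\exp(10\lambda^2\rho^2f). \tag{2}$$

If $X$ indicates removal, then $\mathbb Ee^{f/2-X}\le1$. The product of these variables is a supermartingale, and there are at most $Ek$ removals. So outside a rare event,
$$\textstyle\sum f\le2(Ek+\Lambda). \tag{3}$$

*Answers.* If $\star\notin S^+$, then $\ell=0$. Otherwise, define $L,g,\xi$ as in the proof of Lemma 4, for the set $S^-$ and the row $\star$. In the model of $S^-$, the vector $\xi$ is standard normal. In the model of $S^+$, it is $gw_\star/\sigma$ plus an independent standard normal vector.

The two conditional laws of the new coordinate $\xi_t$ are therefore
$$\mathcal N(0,1)\quad\text{and}\quad\mathcal N(\nu,1+\omega),\qquad \nu=g_t\hat w/\sigma,\quad 0\le\omega\le g_t^2 .$$
Here $\hat w$ is the posterior mean of $w_\star$ in the model of $S^+$, given the epoch's earlier answers. On those answers,
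$$\hat w=1+\Delta_\star(S^+)=\frac{1+\Delta_\star(S^-)}{1+\tilde h_\star(S^-)} .$$
Lemma 4 bounds the first expression in world 1 and the second in world 0. In both cases $|\hat w|\le2$.

Each answer adds $g_t^2$ to $\tilde h_\star(S^-)$, and removals do not decrease this quantity. By Lemmas 3(3) and 1(2), it is at most $\eta$ at every answer with $\star\in S^+$. Thus
$$\textstyle\sum g_t^2\le\eta\quad\text{in each epoch.} \tag{4}$$

Consider two Gaussians whose means differ by $\nu$, with true variance $v_1$ and alternative variance $v_2$. When $v=(\lambda+1)v_2-\lambda v_1$ is positive, direct integration gives
$$\ln\mathbb Ee^{\lambda\ell}=\frac{\lambda(\lambda+1)\nu^2}{2v}+\frac{(\lambda+1)\ln v_2-\lambda\ln v_1-\ln v}{2}.$$
Here $\{v_1,v_2\}=\{1,1+\omega\}$ and $\lambda\omega\le1/2$, so $v\ge1/2$ and the first term is at most $2\lambda^2\nu^2$. In the second term the parts linear in $\omega$ cancel, leaving at most $\lambda^2\omega^2$ in either order. Therefore
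$$\mathbb Ee^{\lambda\ell}\le\exp(10\lambda^2g_t^2/\sigma^2). \tag{5}$$

*Summing the losses.* Let $\mathcal L$ be the sum of $\ell$ over tests and answers, and let $W=\rho^2\sum f+\sum g_t^2/\sigma^2$. By (2) and (5), $\exp(\lambda\mathcal L-10\lambda^2W)$ is a supermartingale when stopped at the first failure of Lemma 3 or 4. So outside rare events, $\mathcal L\le10\lambda W+\Lambda/\lambda$.

We have $E\le401R/(\zeta Q)$. By (3) and (4),
$$W\le2\rho^2(Ek+\Lambda)+\frac{E\eta}{\sigma^2}=O\Big(\frac{\Lambda^2}{\zeta^3Q}\Big)\le\frac{\varepsilon^2}{640\Lambda}$$
for large enough $C$. Hence $\mathcal L\le\varepsilon/4$. Including the monitor, the privacy loss is at most $\varepsilon/2$ except with probability $\delta/10$. The released output is a function of the extended transcript, which completes the proof. □

### A.4 DIVERSITY PRESERVATION

*Proof of Theorem 2.* The submitted columns have rank at most $d$ and total squared norm at most $T/\theta^2$. By Lemma 2, at most $R\Gamma\le R^2/Q$ teachers lie outside the core, so Theorem 1 applies to every block. When its conclusion holds, define
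$$P_j^*=\frac1{(1+\zeta)n}\sum_{i\in S}w_ip_j^{(i)}\le\bar p_j .$$

Let $\tau=\lceil R\Gamma/\zeta\rceil$, which has the stated order. If $c_{j,q}\ge\tau$, then $S$ contains at least $(1-\zeta)c_{j,q}$ teachers with $p_j^{(i)}\ge q$. Hence
$$P^*_j\ge\frac{(1-\zeta)^2}{1+\zeta}\cdot\frac{q\,c_{j,q}}n\ge(1-3\zeta)\frac{q\,c_{j,q}}n .$$

The answer error gives $P_j^*-2\theta\le P_j\le P_j^*$. The ideal process samples from $P^*$, and switches to $\bar p$ once the conclusion of Theorem 1 or the coupling fails. It can be coupled to differ from the real process with probability at most $\delta/10+2\theta|V|T\le\delta$. □

*Proof of Theorem 3.* Put $F_j(s)=\sum_ia_{j,s}(i)$. For a broad token, let $y_j=\bar p_j$. For any other token, let $y_j$ be the maximum of $qc_{j,q}/n$ over $q$ with $c_{j,q}\ge\tau$. Then $y_j\le\bar p_j$ and
$$\min\{sy_j/u_j,\,2\}\le F_j(s)\le s\bar p_j/u_j . \tag{6}$$
For a broad token, the lower bound holds because $F_j$ is nondecreasing and no entry is clipped while $s\bar p_j/u_j\le2$. For other tokens, sum over the $c_{j,q}$ supporting teachers.

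Say that a token *fires* if its answer is at least $1$. Call a block *accurate* if the conclusion of Theorem 1 holds for it with $S=[n]$. In an accurate block, $j$ fires if $F_j(s)\ge b$ and does not fire if $F_j(s)<1/b$. Except with probability $\delta/4$, every $u_j$ in the run is at least $\theta$.

*Bounding the residual columns.* Fix a teacher $i$. For each round and token, let
$$Y_j=\sum_{s:\,F_j(s)<2}\big((I-\Pi)a_{j,s}\big)_i^2 .$$
Given the context, $Y_j$ depends only on $u_j$. Each column in the sum has entries at most $2/\tau$ and total below $2$, so its squared norm is at most $4/\tau$. Thus $Y_j\le B:=4J/\tau$.

For $A_1,A_2>0$, we will use
$$\mathbb E\min\{A_1/u_j,A_2\}^2\le\int_0^\infty\min\{A_1/u,A_2\}^2\,du=2A_1A_2 .$$

If $j$ is broad, (6) shows that the columns in the sum are unclipped and satisfy $s/u_j\le\min\{\gamma/u_j,2/\bar p_j\}$. Summing over the geometric sequence of levels costs a factor of at most $2/\zeta$. Hence
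$$\mathbb EY_j\le\frac{8\gamma}{\zeta n^2}\cdot\frac{((I-\Pi)p_j)_i^2}{\bar p_j}.$$

If $j$ is narrow, use $((I-\Pi)a)_i^2\le2a(i)^2+2\Pi_{ii}\|a\|^2$. We have $\mathbb Ea_{j,s}(l)^2\le4sp_j^{(l)}/(n\tau)$, and the levels sum to at most $2\gamma/\zeta$. Hence
$$\mathbb EY_j\le\frac{16\gamma}{\zeta n\tau}\big(p_j^{(i)}+n\Pi_{ii}\bar p_j\big).$$

The conditional means therefore total at most $16\gamma K/(\zeta n^2)$ over the run. Also $\mathbb Ee^{Y_j/B}\le e^{2\mathbb EY_j/B}$. Apply Markov's inequality to the resulting supermartingale and take a union bound over teachers. Except with probability $\delta/4$, every teacher satisfies
$$\sum_{\text{rounds}}\sum_jY_j\le\frac{32\gamma K}{\zeta n^2}+B\ln\frac{4n}\delta\le\frac1{2R}. \tag{7}$$

*All blocks are accurate.* Assume (7), that all $u_j\ge\theta$, and the event of Theorem 1. These hold together with probability at least $1-\delta$. We use induction over blocks.

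At the first level of a round, $F_j\le1$ for all $j$. A later level is submitted only if no token fired at the previous one. That block was accurate, so now $F_j<(1+\zeta)b<2$. Thus every submitted column, including those of the current block, is counted in (7). Lemma 2(2) gives
$$h_i([n])\le \frac dn+\frac1{2R}\le\frac1R$$
for all $i$. The core is all of $[n]$, so the current block is accurate.

*The output distribution.* On the same event, every round satisfies two implications.

1. If $j$ is output, then $u_j\le\gamma\bar p_j$.
2. Let $y_j>0$ and $v=u_j/y_j$. If $v\le\gamma/b^2$ and $u_l>b^3v\bar p_l$ for all tokens $l\ne j$, then $j$ is output.

The first holds because firing requires $s\bar p_j/u_j\ge1/b$, and $s\le\gamma/b$. For the second, the lowest level is at most $u_j\le v$ and the highest is at least $bv$. So some level lies in $[bv,b^2v]$. By (6), token $j$ fires by that level and no other token does.

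The ideal process copies the real output when both implications hold. Otherwise it outputs the token meeting the premise of implication 2, or $\perp$ if there is none. Such a token is unique, because it strictly minimizes $u_j/\bar p_j$, and it also satisfies implication 1. Once the two processes have differed, the ideal one samples from $\bar p$.

The variables $u_j$ are fresh in each round. Implication 1 therefore gives $P_j\le\gamma\bar p_j$. Implication 2 and $y_j\le\bar p_j$ give
$$P_j\ge\int_0^{\gamma/b^2}y_je^{-y_jv}e^{-b^3v(1-\bar p_j)}\,dv\ \ge\ y_j\,\frac{1-e^{-\gamma b}}{b^3}\ \ge\ (1-6\zeta)(1-e^{-\gamma})\,y_j . \qquad\square$$

### A.5 THE LOWER BOUND

*Proof of Theorem 4.* We use the code of Tardos (2008, Theorems 1 and 2). For $\tau\ge4$ users and error $\chi$, it gives random binary codewords of length $H=O(\tau^2\log(1/\chi))$ and an accusation rule with two properties.

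- If a word is computed without user $i$'s codeword, then $i$ is accused with probability at most $\chi$.
- If a strategy always agrees with the codewords at positions where they are unanimous, then some user is accused with probability at least $1-\chi$.

Take $\chi=1/(20n)$. In context $t\in[H]$, let teacher $i\le\tau$ give token $1$ probability $1/2$ if its $t$th bit is $1$, and $q_0$ otherwise. Ask each context $m=O(n\log n/(\beta\tau))$ times, so that $T=Hm$ has the stated order.

Suppose that the aggregator exists. In the ideal process, a position with all ones yields token $1$ with conditional probability at least $\beta\tau/(2n)$. A position with all zeros yields it with conditional probability at most $\gamma q_0=\beta\tau/(4n)$. Form a word by comparing each empirical frequency with $3\beta\tau/(8n)$. By Chernoff bounds and the coupling with the ideal process, this word is correct at all unanimous positions with probability at least $0.8$.

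Correcting the word at those positions gives a strategy covered by the second property. So the uncorrected word leads to an accusation with probability at least $0.8-\chi\ge1/2$. Some user $i$ is then accused with probability at least $1/(2n)$.

Replace teacher $i$ by one that always uses $q_0$. By the first property, $i$ is now accused with probability at most $\chi$. Privacy, applied for each fixed code and then averaged, gives
$$\frac1{2n}\le\frac e{20n}+\frac1{4n},$$
which is false. □
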